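# Or's of And's Drawn from the Prior Are Hard to Fit Sparsely, with Application to Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small an *or's of and's* classifier an efficient algorithm can find when the Bayesian model behind the data is exactly right. The examples are fixed first. Then about $m$ patterns are drawn uniformly from a known pool, and their disjunction labels the examples. Greedy covering reaches error $\delta$ with about $m\ln(1/\delta)$ patterns. Assuming local pseudorandom generators, we prove that this is nearly optimal. For every $\varepsilon>0$, and every $\delta$ between $1/m$ and a small constant, there are examples on which no polynomial-time algorithm reaches error $\delta$ with $m(\ln(1/\delta))^{1-\varepsilon}$ patterns. This holds even if the algorithm may use arbitrary conjunctions from outside the pool. In particular, set cover keeps almost all of its logarithmic hardness when the planted solution is uniformly random and independent of the design. It follows that approximate MAP inference and posterior sampling for Bayesian or's of and's are intractable on data generated by the model itself.

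## 1 Introduction

This paper asks whether a correct prior makes interpretable classifiers easier to compute. The classifiers are *or's of and's*, also called rule sets or DNF formulas. A *literal* tests one attribute, a *pattern* is a conjunction of literals, and the classifier predicts 1 when at least one of its patterns holds. The number of patterns is the usual measure of how hard the classifier is to read.

Wang, Rudin, Doshi-Velez, Liu, Klampfl and MacNeille [23] introduced the Bayesian or's of and's (BOA) model, whose prior favors small pattern sets. They showed that the prior restricts the size and the support of maximum a posteriori (MAP) solutions, which shrinks the search. In their simulation study they fix a Boolean matrix of examples against candidate patterns and label it with $m$ random columns. Simulated annealing then largely recovers those columns. They propose this kind of global search as a replacement for greedy rule learning.

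Their work suggests a general hope. Choosing few patterns is a set cover problem, but the reductions that make set cover hard build the examples around the solution. A pattern set drawn from the prior has no such relation to the examples. One might therefore expect that, on every matrix, some efficient search finds a classifier about as small as the true one, for most draws from the prior.

We show that this fails, by nearly the largest possible margin. Under a standard cryptographic assumption, the number of patterns that efficient algorithms need in order to reach error $\delta$ on the hardest matrices lies between
$$m\,(\ln(1/\delta))^{1-\varepsilon}\qquad\text{and}\qquad (1+o(1))\,m\ln(1/\delta).$$
The upper bound is greedy covering. The lower bound is Theorem 2, and it holds both for constant and for polynomially small $\delta$. Meanwhile a perfect classifier with about $m$ patterns exists, and a large perfect classifier is trivial to find. The difficulty therefore comes entirely from the demand for a small model. Theorem 3 gives the consequences for MAP inference and posterior sampling.

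The obstacle to such a proof is that a random pattern set satisfies no constraints prepared in advance. Each example that it fails to cover is labeled negative, and this eliminates every candidate pattern covering that example. The usual gadgets would simply disclose the solution. We arrange instead for the *labels* to select a hard instance. The matrix contains many alternative versions of each constraint. Typically, a gadget that produces a negative example produces exactly one. That example names a version which the random pattern set happens to satisfy, and it hides how the version is satisfied. A small fraction of gadgets malfunction and expose true patterns, and we prove that this exposure does not spread.

## 2 Related Work

Greedy covering as a learner of sparse disjunctions is due to Haussler [17]. Lund and Yannakakis [20], Feige [13], and Dinur and Steurer [12] showed that its logarithmic factor is optimal for worst-case set cover. Learning by small DNF formulas is also hard in the worst case [1]. These results choose the target together with the examples, so they do not apply to a target drawn from a prior.

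Applebaum, Ishai and Kushilevitz [6] derived inapproximability from local pseudorandom generators, and we use their idea that truly random outputs are far from satisfiable. Their instances have a random solution, but the instance is computed from that solution. Daniely and Vardi [11] proved many hardness results for learning under the assumption used here. Their targets encode the generator's seed in a prescribed structure, and their method shows that *prediction* is hard. Prediction is easy for our targets.

Random DNF formulas are learnable under the uniform distribution in various parameter ranges [18, 22]. Angluin et al. [4] proved statistical query lower bounds for random formulas, with a distribution that depends on the formula. Our order of quantifiers, in which the distribution precedes the target, is that of Nanashima's heuristic learning model [21].

Our model is also nonadaptive group testing with random defectives. For the standard random designs, lower bounds are known against low-degree tests [9] and against a class of Markov chains [19]. Our designs are specially built, and the bound applies to all polynomial-time algorithms. The model is a two-layer noisy-OR network as well, and the classical hardness of Bayesian network inference [10] concerns worst-case instances. Gupta et al. [15] proved cryptographic hardness of posterior sampling on typical observations by building a one-way function into the prior. Here the prior is uniform. To our knowledge, no hardness result against general algorithms was known in this setting, even for finding a consistent set of $m$ patterns.

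Three ingredients of the proof have earlier sources. Lemma 1 is a multiparty version of the coding construction of induced matchings by Alon, Moitra and Sudakov [3, Section 2.2]. We use it to reveal a function value and nothing else, in the spirit of additive randomized encodings [8, 16]. Our colored examples are a form of the partition systems of [13, 20]. The closure in Lemma 3 is a device from proof complexity [2].

## 3 Bayesian or's of and's on a fixed design

There are $M$ binary attributes. We identify an example with the set $R\subseteq[M]$ of attributes equal to 1. A *design* is a list $X=(R_1,\dots,R_N)$ of examples, with repetitions allowed. The pool consists of the $M$ patterns "$x_a=1$". As in the simulation study of [23], one may equally regard $X$ as the incidence matrix of any fixed pool. A set $A\subseteq[M]$ defines the classifier
$$f_A(R)=\mathbf 1[R\cap A\ne\emptyset].$$
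A learner may output any or's of and's classifier. Its patterns may have any length and may contain both positive literals $x_a=1$ and negative literals $x_a=0$.

Limits are taken as $m\to\infty$, and "w.h.p." means with probability $1-o(1)$. An *efficient* algorithm is a randomized algorithm that is given $m$ and runs in time polynomial in $m$.

### 3.1 Prior

A *sparse prior* is a family of distributions on sets $A\subseteq[M]$, indexed by $m$ and $M\ge m^2$, with three properties:

- It can be sampled in time polynomial in $M$.
- It is invariant under permutations of $[M]$.
- It satisfies $\big||A|-m\big|\le m^{2/3}$ w.h.p.

Examples are a uniform $m$-subset, independent inclusion with probability $m/M$, and the Beta-Binomial prior of [23] with $\alpha=m$ and $\beta=M-m$. The last draws $p\sim\mathrm{Beta}(\alpha,\beta)$ and includes each pattern with probability $p$. Its size has mean $m$ and variance at most $2m$. **Throughout, $A$ is independent of $X$.**

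### 3.2 Likelihood

The noise-free labels are $y=(f_A(R_1),\dots,f_A(R_N))$. Under the BOA likelihood, each label is independently reported correctly with probability $\rho_+$ if it is 1, and with probability $\rho_-$ if it is 0. A learner can add this noise itself, so a lower bound for noise-free labels also holds for noisy ones.

Given $y$, greedy covering discards all attributes that occur in a negative example. It then repeatedly takes the remaining attribute that covers the most uncovered positives. Each step covers at least a $1/|A|$ fraction of them, so $\lceil |A|\ln(1/\delta)\rceil$ patterns give error at most $\delta$.

### 3.3 Assumption

Let $P:\{0,1\}^r\to\{0,1\}$, and let $x\in\{0,1\}^{n_0}$ be a uniform seed. A *real sample* is a uniform $r$-tuple of distinct indices together with the bit $P(x_{i_1},\dots,x_{i_r})$. A *random sample* has an independent uniform bit instead.

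**Assumption 1** (local pseudorandom generators). *For every constant $s>1$ there are $r$ and $P$ such that every randomized polynomial-time algorithm distinguishes $n_0^s$ real samples from $n_0^s$ random samples with advantage at most $1/3$, for all large $n_0$.*

This is Goldreich's generator [14], with the assumption in the form used by Daniely and Vardi [11]. See [5] for its relation to one-wayness and [7] for candidate predicates.

## 4 A Design on Which Inference Is Hard

### 4.1 Parameters

Fix an integer $h\ge3$, and take $r$ and $P$ from Assumption 1 with $s=h+2$. By adding dummy inputs to $P$, we may assume $r>h$. Put $K=2r$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $h$ and $r$.

Let $\lambda=\lambda(m)$ be an efficiently computable integer with $\lambda_0\le\lambda\le\ln m$, where $\lambda_0$ is a sufficiently large constant. Set
$$\Delta=\lambda^{1-1/h},\qquad \kappa=\lambda^{1-2/h},\qquad t=2\lceil r\log_2\lambda\rceil+2 .$$
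A typical true pattern will take part in $\Theta(\Delta)$ constraints, and $\kappa$ will be the hardness factor.

A *secret* is an element of $\Sigma=\{0,1\}^t$, and its $t$ coordinates are called *layers*. Split the positions $1,\dots,K$ into two *halves* of size $r$. Define $F:\Sigma^K\to\{0,1\}^{2t}$ by applying $P$ to each half in each layer.

### 4.2 Keys and rotations

Let $L=4K^3t$. A *key* is a string in $\Gamma=[4K^3]^L$. For $b=(b_1,\dots,b_K)\in\Gamma^K$, call $u\in[L]$ a *collision* if $b_1(u),\dots,b_K(u)$ are not all distinct. The tuple $b$ is *good* if it has fewer than $L/(2K)$ collisions.

Choose a vector $z_\tau\in\mathbb Z_K^L$ for each $\tau\in\Sigma^K$ so that, for $\tau\ne\tau'$, every element of $\mathbb Z_K$ occurs at least $L/(2K)$ times in $z_\tau-z_{\tau'}$. Lemma 1 shows that this is possible. Reading positions modulo $K$, define the *rotation* $b^\tau$ by
$$b^\tau_j(u)=b_{j+z_\tau(u)}(u).$$

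### 4.3 Attributes and examples

The attributes are divided into $B=\lambda^2m$ *blocks* of size $Q=m^{C_1+4}$, where the integer constant $C_1$ is fixed in Lemma 4. There are
$$J=\lceil \Delta m\lambda^{-K}e^{K\lambda}\rceil$$
*gadgets*. Make the following choices uniformly and independently.

- Each attribute $a$ receives a secret $s(a)\in\Sigma$, and a key $k_g(a)\in\Gamma$ for every gadget $g$.
- Each gadget $g$ receives disjoint sets $V_{g,1},\dots,V_{g,K}$ of $\lambda^3$ blocks each. Let $U_g$ be the set of all attributes in these blocks.

A *frame* of $g$ is a tuple $\phi=(g,v,d,b)$, where $v\in\prod_jV_{g,j}$, $d\in\{0,1\}^{2t}$, and $b\in\Gamma^K$ is good. For each position $j$ and each $\tau\in F^{-1}(d)$, the frame has a *cell*
$$C_\phi(j,\tau)=\{a\text{ in block }v_j:\ s(a)=\tau_j,\ k_g(a)=b_j^\tau\}.$$
By Lemma 1, the cells of a frame are disjoint. The design $X$ consists of three kinds of examples.

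1. **Base examples.** For every frame, $R_\phi=U_g\setminus\bigcup_{j,\tau}C_\phi(j,\tau)$.
2. **Colored examples.** For every frame, and every map $\chi:\Sigma^K\to[K]$ that differs from 1 on at most $\Delta$ inputs,
$$R_{\phi,\chi}=R_\phi\cup\bigcup_{\tau\in F^{-1}(d)}C_\phi(\chi(\tau),\tau).$$
3. **Pair examples.** For all frames $\phi,\phi'$ of distinct gadgets $g,g'$ with $U_g\cap U_{g'}\neq\emptyset$, the set $R_\phi\cup R_{\phi'}$.

Base examples publish a constraint $F(\cdot)=d$. Colored examples force a small classifier to satisfy it. Pair examples prevent long patterns and negative literals from evading this requirement.

### 4.4 What the labels reveal

Call the attributes in $A$ *true*. A block is *occupied* if it contains a true attribute. It is *single* if it contains exactly one, and *crowded* if it contains more.

A gadget $g$ is *silent* if some $V_{g,j}$ contains at least two occupied blocks. Otherwise, its *members* are the occupied blocks in $\bigcup_jV_{g,j}$. A gadget that is not silent is *clean* if three conditions hold:

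- It has a member in every position.
- All its members are single.
- The $g$-keys of their true attributes form a good tuple.

The remaining gadgets are *leaky*.

A silent gadget has only positive examples. A clean gadget reveals the value of $F$ on its members' secrets. A leaky gadget may reveal the secrets themselves. Each $V_{g,j}$ contains about $\lambda$ occupied blocks on average, so it is about $\lambda$ times as likely to contain one as to contain none. For this reason clean gadgets outnumber leaky ones by a factor of order $\lambda$. This costs a factor $e^{O(\lambda)}$ in the number of examples, which is the source of the logarithm in our bounds.

## 5 Limits on What the Priors Can Guarantee

All results in this section hold under Assumption 1, and their proofs are in Appendix A. The first says that labels generated from the prior look like labels that no small classifier fits.

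**Theorem 1.** *For every integer $h\ge3$ there are constants $\lambda_0$ and $C\ge 1$ with the following property. Let $X$ be the design of Section 4, let $A$ come from any sparse prior, and let $y$ be the noise-free labels. Then there is a random label vector $y'$ for $X$ such that:*

*(a) $X$ is efficiently samplable, $m^4\le M\le m^C$, and $N\le m^C$. Moreover, $N\le me^{C\lambda}$ w.h.p.*

*(b) Every efficient algorithm distinguishes $(X,y)$ from $(X,y')$ with advantage $o(1)$.*

*(c) W.h.p., every or's of and's classifier with at most $\lambda^{1-2/h}m$ patterns disagrees with $y'$ on more than $m$ examples.*

Taking $\lambda$ proportional to $\ln(1/\delta)$ gives our main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that the following holds. For every efficiently computable $\delta=\delta(m)\in[1/m,\delta_0]$, there is an efficiently samplable random design $X$ with this property. If $A$ is drawn from any sparse prior, independently of $X$, then every efficient algorithm given $(X,y)$ has probability $o(1)$ of producing an or's of and's classifier that has at most*
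$$m\,(\ln(1/\delta))^{1-\varepsilon}$$
*patterns and misclassifies at most a $\delta$ fraction of the examples.*

At constant $\delta$, the theorem rules out every fixed multiple of the true size once $\delta$ is small enough. At $\delta=1/m$, applied with $\varepsilon/2$, it rules out finding a consistent classifier with $m(\ln N)^{1-\varepsilon}$ patterns. Greedy covering needs at most $|A|\ln N+1$. The bound also applies to test error under the uniform distribution on $X$, since independent examples can be simulated from $(X,y)$.

Some cryptographic assumption is necessary. For the uniform prior, the conclusion of Theorem 2 implies that the map from the sampler's random bits to $(X,y)$ is hard to invert, and hence that one-way functions exist.

We now turn to the posterior. Let $S$ denote the design together with its observed labels.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and rational $\rho_+,\rho_-\in(1/2,1]$. Take the Beta-Binomial prior with $\alpha=m$ and $\beta=M-m$. There is an efficiently samplable random design such that, when $A$ and the labels are generated by the BOA model:*

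*(a) W.h.p., $\Pr(A\mid S)\ge M^{-3m}$.*

*(b) For every efficient algorithm, its output $\hat A\subseteq[M]$ satisfies $\Pr(\hat A\mid S)<M^{-m(\ln m)^{1-\varepsilon}}$ w.h.p.*

*(c) For every efficient algorithm, the expected total variation distance between its output distribution given $S$ and the posterior is $1-o(1)$.*

Part (b) covers simulated annealing with any efficient moves and any cooling schedule of polynomial length. Part (c) covers every efficiently initialized Markov chain run for polynomial time. In both cases the algorithm knows the correct prior and the correct noise rates.

## 6 Conclusion

A correct sparsity prior does not by itself make small or's of and's classifiers computable. On the hardest designs, no efficient method improves the exponent of $\ln(1/\delta)$ in the greedy trade-off between accuracy and size. An explanation of why Bayesian rule search succeeds in practice must therefore use properties of the design.

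The result has limits. Our designs are artificial, most of their labels are positive, and $\delta_0$ is very small. We make no claim about the independent-entry matrices simulated in [23], about pools mined from the labels, or about the Poisson prior of [23]. Whether $\varepsilon$ can be removed from Theorem 2 remains open.

## A Proofs

Five lemmas precede the proofs of the theorems.

**Lemma 1.** *The vectors $z_\tau$ exist and can be found in time $\lambda^{O(1)}$. Moreover:*

*(a) A uniform tuple in $\Gamma^K$ is good with probability at least $1-1/\lambda$, and each map $b\mapsto b^\tau$ permutes the good tuples.*

*(b) If $b$ is good and $\tau\ne\tau'$, then $b_j^\tau\ne b_j^{\tau'}$ for every $j$.*

*(c) If $\tau^1,\dots,\tau^K\in\Sigma^K$ and $(b_1^{\tau^1},\dots,b_K^{\tau^K})$ is good, then $\tau^1=\dots=\tau^K$.*

**Proof (of Lemma 1).** Choose the $z_\tau$ one at a time. By Hoeffding's inequality, a uniform vector violates the requirement against a given earlier vector with probability at most $Ke^{-L/(2K^2)}=Ke^{-2Kt}<2^{-Kt}$. There are fewer than $2^{Kt}$ earlier vectors. So a search through the $K^L=\lambda^{O(1)}$ candidates succeeds.

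For (a), each coordinate is independently a collision with probability at most $\binom K2/(4K^3)\le1/(8K)$. Hoeffding's inequality bounds the failure probability by $e^{-2L(3/(8K))^2}\le e^{-Kt}\le1/\lambda$. Rotation is invertible and preserves the set of collisions.

For (b), we have $z_\tau(u)-z_{\tau'}(u)=1$ at $L/(2K)$ or more coordinates. One of these is not a collision of $b$, and the two keys differ there.

For (c), suppose $\tau^i\ne\tau^j$. At $L/(2K)$ or more coordinates we have $i+z_{\tau^i}(u)=j+z_{\tau^j}(u)$. The keys $b_i^{\tau^i}$ and $b_j^{\tau^j}$ agree at each of them, so the tuple is not good. ∎

The reduction will not know the secrets of the true attributes, yet it must write down the design. We therefore introduce a *decoupled experiment*. It generates $X$ and $A$ as before. When computing labels, however, it replaces the true attribute of each single block by a *stand-in*. The stand-in belongs to the same block, has a fresh uniform secret and fresh uniform keys, and is not a column of $X$. An attribute's membership in an example depends only on its block, secret and keys, so the labels are well defined.

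In the decoupled experiment, the stand-ins are also used to classify the gadgets. Lemmas 2 and 3 hold in both experiments.

**Lemma 2.** *All base and colored examples of a silent gadget are positive. Let $g$ be clean, with member tuple $v$, true secrets $\sigma\in\Sigma^K$ and true keys $k\in\Gamma^K$. Let $b_g$ be the good tuple whose rotation by $\sigma$ is $k$, and put*
$$d_g=F(\sigma),\qquad \phi_g=(g,v,d_g,b_g).$$
*Then $R_{\phi_g}$ is negative, and all other base and colored examples of $g$ are positive.*

**Proof (of Lemma 2).** Consider a frame $\phi=(g,v',d,b)$. If some $V_{g,j}$ contains an occupied block other than $v'_j$, then that whole block lies in $R_\phi$ and in every $R_{\phi,\chi}$. This settles silent gadgets, and also the frames of a clean gadget with $v'\ne v$.

Now let $v'=v$. Then $R_\phi$ is negative exactly when, for each $j$, there is $\tau^j\in F^{-1}(d)$ with $\sigma_j=\tau^j_j$ and $k_j=b_j^{\tau^j}$. Since $k$ is good, Lemma 1(c) forces the $\tau^j$ to coincide, and so they all equal $\sigma$. Thus $R_\phi$ is negative exactly when $\phi=\phi_g$.

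A colored example contains its base example, so only $R_{\phi_g,\chi}$ remains to be checked. It contains the cell $C_{\phi_g}(\chi(\sigma),\sigma)$, which holds the true attribute in position $\chi(\sigma)$. ∎

Let $n$ be the number of single blocks and $E$ the number of clean gadgets. Let $Z_0$ be the set of single members of leaky gadgets. Starting from $Z_0$, repeatedly *absorb* any clean gadget that has more than $h$, but not all, of its members in the current set. Absorbing a gadget adds its remaining members to the set. Let $Z$ be the final set.

A clean gadget is *free* if it has a member outside $Z$. A free gadget has at most $h$ members in $Z$.

**Lemma 3.** *The following hold w.h.p.*

*(a) $n=m(1+O(\lambda^{-2}))$, there are $O(m/\lambda^2)$ crowded blocks, and $E=\Theta(\Delta m)$.*

*(b) $|Z|=O(m\lambda^{-1/h})$.*

*(c) Every set of at most $n/(200K)$ single blocks contains a member of at most $E/100$ clean gadgets.*

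**Proof (of Lemma 3).**

**Step 1: Count blocks and gadgets.** Given $|A|\le2m$, draw the elements of $A$ one at a time. Each lands in an already occupied block with conditional probability at most $2m/B=2/\lambda^2$. By the Chernoff bound, this happens at most $8m/\lambda^2$ times w.h.p. Since $m^{2/3}\le m/\lambda^2$ for large $m$, the claims about blocks follow.

Condition on the number of true attributes in each block, and assume that these claims hold. The gadgets are now independent. The fraction of occupied blocks is $p=\lambda^{-2}(1+O(\lambda^{-2}))$. Fix $I\subseteq[K]$. The probability that $V_{g,j}$ contains one occupied block for each $j\in I$, and none for each $j\notin I$, is
$$(1+o(1))\,\lambda^{3|I|}p^{|I|}(1-p)^{K\lambda^3-|I|}=\Theta\big(\lambda^{|I|}e^{-K\lambda}\big).\tag{1}$$
The factor $1+o(1)$ accounts for sampling without replacement, since $\lambda^6=o(m)$.

When $I=[K]$, some member is crowded with conditional probability $O(\lambda^{-2})$. If none is, the keys fail to be good with probability at most $1/\lambda$. Multiplying by $J$, we expect $\Theta(\Delta m)$ clean gadgets and $O(\Delta m/\lambda)=O(m\lambda^{-1/h})$ leaky ones. Chernoff bounds now give (a). They also give $|Z_0|\le\nu$ w.h.p., for a fixed integer $\nu=\Theta(m\lambda^{-1/h})$.

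Condition further on which gadgets are clean and on the members of the leaky ones. By symmetry, the member tuples of the clean gadgets are independent uniform $K$-tuples of distinct single blocks.

**Step 2: Bound the closure.** Each absorption adds at most $K-h-1$ blocks. If $\nu$ gadgets are absorbed, then the first $\nu$ of them have at most $(K-h-1)\nu$ distinct members outside $Z_0$.

Fix any $\nu$ clean gadgets and expose their $K\nu$ members in order. For them to have so few distinct members outside $Z_0$, at least $(h+1)\nu$ of the exposed members must lie in $Z_0$ or repeat an earlier one. Each does so with conditional probability at most $(K+1)\nu/(n-K)=O(\lambda^{-1/h})$. Since $E/\nu=O(\lambda)$, the union bound gives
$$\binom E\nu\,2^{K\nu}\,O(\lambda^{-1/h})^{(h+1)\nu}\le O(\lambda^{-1/h})^{\nu}=o(1).$$
Hence $|Z|\le(K+1)\nu$ w.h.p., which proves (b).

**Step 3: Bound the reach of small sets.** A fixed set as in (c) meets each clean gadget with probability at most $1/200$. It therefore meets more than $E/100$ of them with probability at most $e^{-E/600}$. There are at most $2^n$ such sets, and $2^ne^{-E/600}=o(1)$ when $\lambda_0$ is large. ∎

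**Lemma 4.** *For a suitable constant $C_1$, the distributions of $(X,y)$ in the original and decoupled experiments are at total variation distance $o(1)$.*

**Proof (of Lemma 4).** Condition on block counts that satisfy Lemma 3(a). By (1) and symmetry, the number of non-silent gadgets having a given single block as a member is binomial with mean $\mu=O(\Delta)$.

Let $D_*=\lceil4h\ln m/\ln\lambda\rceil$. Since $\lambda\le\ln m$, we have
$$e\mu/D_*=O(\lambda^{-1/h}\ln\lambda)\le\lambda^{-1/(2h)}.$$
So the binomial exceeds $D_*$ with probability at most $(e\mu/D_*)^{D_*}\le m^{-2}$. W.h.p., no single block is a member of more than $D_*$ non-silent gadgets. Condition on sets $V_{g,j}$ with this property, and on all data of the crowded blocks.

The *profile* of an attribute in a single block $v$ consists of its secret and its keys for the non-silent gadgets that have $v$ as a member. It is uniform on a set of size
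$$W\le 2^t|\Gamma|^{D_*}=\lambda^{O(D_*)}\le m^{C_1}.$$
This defines $C_1$, which depends only on $h$ and $r$. By Lemma 2, the labels are a function of the profiles of the true attributes in the single blocks. In the decoupled experiment they are the same function of the stand-ins' profiles.

Given all secrets and keys in the design, the true attributes of the single blocks are independent and uniform within their blocks. So the true profile in block $v$ follows the empirical distribution of $Q$ independent uniform profiles, while the stand-in's profile is exactly uniform. Each empirical frequency has variance at most $1/(WQ)$. The expected distance between the two distributions is therefore at most $\frac12\sqrt{W/Q}\le m^{-2}$. Summing over at most $2m$ single blocks proves the lemma. ∎

Free gadgets may have members in $Z$, so we need pseudorandomness when a few inputs of $P$ are known. Consider an oracle holding a uniform seed $x\in\{0,1\}^{2m}$. A *request* specifies $I\subseteq[r]$ with $|I|\le h$, and a vector $\xi\in\{0,1\}^I$. The oracle returns fresh uniform distinct indices for the positions outside $I$, together with one bit.

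- The *real* oracle's bit is $P$ evaluated on $\xi$ in the positions of $I$ and on the indexed seed bits elsewhere.
- The *random* oracle's bit is uniform and independent.

**Lemma 5.** *An efficient algorithm making at most $m^{3/2}$ requests distinguishes the two oracles with advantage less than $1/\ln m$, for all large $m$.*

**Proof (of Lemma 5).** Suppose an algorithm has advantage at least $1/\ln m$ for infinitely many $m$. Put $G=\lceil\ln^3m\rceil$ and $n_0=2mG+20r$. We distinguish $n_0^{h+2}$ real samples from random ones.

Divide the $n_0$ indices into $G$ groups of size $2m$ and $20r$ *anchors*. With probability at least $0.99$, the seed has at least $r$ zeros and at least $r$ ones on the anchors. Try each of the constantly many guesses of the anchor bits that have this property. For each guess, pick distinct anchors $a_{j,0},a_{j,1}$ for $j\in[r]$, with guessed values 0 and 1 respectively.

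A sample *fits* a group and a request $(I,\xi)$ if its index in each position $j\in I$ is $a_{j,\xi_j}$ and its other indices lie in the group. This has probability at least $n_0^{-h}(2G)^{-r}$. The expected number of fitting samples is thus at least $n_0^2(2G)^{-r}\ge2m^{3/2}$. So w.h.p. every guess, group and request has at least $m^{3/2}$ fitting samples. Since $h<r$, for a fixed guess a sample fits at most one group and request.

For each guess, run the algorithm once on each group, answering requests with unused fitting samples. With real samples and the correct guess, these are $G$ independent runs against the real oracle. With random samples and any guess, they are independent runs against the random oracle.

Also perform $G$ runs against a simulated random oracle. Accept if, for some guess, the two acceptance frequencies differ by more than $1/(2\ln m)$. By Hoeffding's inequality, each frequency in the cases just described is w.h.p. within $1/(5\ln m)$ of its mean. We therefore accept real samples with probability at least $0.99-o(1)$, and random samples with probability $o(1)$. This contradicts Assumption 1. ∎

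**Proof (of Theorem 1).**

Define $y'$ in the decoupled experiment as follows. For every free gadget, replace $d_g$ in the frame $\phi_g$ by an independent uniform element of $\{0,1\}^{2t}$. Label the base example of the resulting frame negative, and all other base and colored examples of $g$ positive. Keep the labels of the other gadgets. Label each pair example with the OR of the labels of its two base examples.

**Step 1: Bound the size of the design.** A gadget has $\lambda^{O(1)}$ frames. Each frame has at most $(K2^{Kt}+1)^\Delta=e^{O(\lambda)}$ colorings. Also $J=me^{O(\lambda)}$. Since $\lambda\le\ln m$, the design has polynomial size and is efficiently samplable.

Two gadgets share a block with probability at most $(K\lambda^3)^2/B=K^2\lambda^4/m$. By symmetry, these events are pairwise independent. By Chebyshev's inequality, w.h.p. at most $J^2K^2\lambda^4/m=me^{O(\lambda)}$ pairs of gadgets share a block. This proves (a).

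**Step 2: Relate $y$ to $y'$.** By Lemma 4, we may work in the decoupled experiment. Condition on the event in Lemma 3(a) and (b), which changes all probabilities by $o(1)$. This event does not involve the stand-ins' secrets.

For $0\le i\le t$, let $H_i$ be the distribution of the labeled design when the first $i$ layers of $d_g$ are replaced by uniform bits in every free gadget. Then $H_0$ gives $y$ and $H_t$ gives $y'$. Two observations allow us to simulate these distributions.

First, the key tuples of the clean gadgets are independent uniform good tuples. They are independent of the design, the stand-ins' secrets and the keys of the other gadgets. By Lemma 1(a), the same is true of the tuples $b_g$. So the $b_g$ can be sampled without knowing any secret.

Second, suppose that in every free gadget we redraw the members outside $Z$, as uniform distinct single blocks outside $Z$, and update the sets $V_{g,j}$ accordingly. This leaves $Z$ unchanged, because absorbed gadgets are untouched and each free gadget still has at most $h$ members in $Z$. The operation thus resamples uniformly within the classes of a partition of the possible member configurations. These configurations are uniformly distributed, so the operation preserves their distribution. It also preserves the conditioning event.

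Given a distinguisher for $H_0$ and $H_t$, run the following oracle algorithm.

1. Choose $i\in[t]$ uniformly. Sample the conditioned experiment, omitting layer $i$ of the stand-ins' secrets outside $Z$. Identify the single blocks outside $Z$ with distinct indices in $[2m]$. There are at least $m/2$ such blocks.
2. For each free gadget, make one request for each half. Let $I$ be the positions of that half held by members of $Z$, and let $\xi$ be their secret bits in layer $i$. Repeat the pair of requests until all returned indices are distinct and name single blocks outside $Z$.
3. Use these blocks as the gadget's redrawn members. Use the two returned bits as layer $i$ of $d_g$. Draw the earlier layers uniformly, and compute the later layers from the known secret bits. Draw $b_g$ uniformly among good tuples.
4. Compute all remaining labels and run the distinguisher.

The last step is possible because a single block outside $Z$ is a member of free gadgets only. Each attempt in step 2 succeeds with probability at least $5^{-K}$, and success depends only on the indices. The expected number of requests is therefore $O(\Delta m)$. Stopping after $m^{3/2}$ requests changes probabilities by $O(\Delta/\sqrt m)$.

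The real oracle yields $H_{i-1}$, with its seed serving as the omitted secret bits. The random oracle yields $H_i$. By Lemma 5 and telescoping, the advantage in distinguishing $H_0$ from $H_t$ is at most
$$t\left(\frac1{\ln m}+O\!\left(\frac{\Delta}{\sqrt m}\right)\right)=o(1),$$
since $t=O(\ln\ln m)$. This proves (b).

The remaining steps concern $y'$. Condition on everything except the random values $d_g$, and assume the conclusions of Lemma 3. For a free gadget $g$, write $v_{g,j}$ for its members. Write $R_g$, $R_{g,\chi}$ and $C_g(j,\tau)$ for the base example, colored examples and cells of its modified frame $\phi_g$.

**Step 3: Show that short lists explain few gadgets.** A *list* $\Lambda$ is a set of pairs, each consisting of a single block and a secret. A block is *heavy* if it appears in more than $\lambda$ pairs of $\Lambda$. The list *explains* a free gadget $g$ if two conditions hold:

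- No member of $g$ is heavy.
- For some $\tau\in F^{-1}(d_g)$ and one of the two halves, $(v_{g,j},\tau_j)\in\Lambda$ for every $j$ in that half.

A fixed list explains the free gadgets independently, each with probability at most $2\lambda^r2^{-t}\le2^{-t/2}$. It therefore explains at least $E/2$ of them with probability at most $2^E2^{-tE/4}$.

Put $w=\lceil\log_2\Delta\rceil$ and $\ell=\lfloor w\kappa m\rfloor$. Since $w\kappa/\Delta=w\lambda^{-1/h}$, for large $\lambda_0$ we have $en\le\ell\le E/16$ and $\ell\le n2^t$. The number of lists of size at most $\ell$ is then at most $(en2^t/\ell)^\ell\le2^{tE/16}$. As $t\ge8$, the union bound shows that w.h.p.
$$\text{every list of size at most }\ell\text{ explains fewer than }E/2\text{ gadgets.}\tag{2}$$

**Step 4: Extract a list from a small classifier.** Assume (2). Suppose that a classifier with at most $\kappa m$ patterns disagrees with $y'$ on at most $m$ examples.

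Call a block *busy* if it is a member of more than $D=200K^2E/n$ clean gadgets. There are at most $n/(200K)$ busy blocks. For large $\lambda_0$ we also have $|Z|\le n/(200K)$.

Let $\mathcal G$ consist of the clean gadgets that have no busy member, have no member in $Z$, and are involved in no misclassified example. Each example involves at most two gadgets, so Lemma 3(c) gives
$$|\mathcal G|\ge0.98E-2m\ge0.97E.$$

Say that a pattern $\theta$ of the classifier *serves* $g\in\mathcal G$ if it covers some colored example $R_{g,\chi}$. Define
$$T(\theta,g)=\{(\text{block of }a,\ s(a)):\ a\text{ is a positive literal of }\theta\text{ lying in a cell of }\phi_g\}.$$
We claim that
$$\text{if }\theta\text{ serves }g\text{ and }g',\text{ then }T(\theta,g)\cap T(\theta,g')\ne\emptyset.\tag{3}$$

To see this, let $\theta$ cover $R_{g,\chi}$ and $R_{g',\chi'}$. It does not cover $R_g$, which is negative and correctly classified. But $R_g\subseteq R_{g,\chi}$ satisfies all negative literals of $\theta$. So $\theta$ has a positive literal $a\in R_{g,\chi}\setminus R_g$, and $a$ lies in a cell of $\phi_g$. This proves (3) when $g=g'$.

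If $g\ne g'$, then $a\in U_g\cap U_{g'}$. Hence $R_g\cup R_{g'}$ is a pair example, and it too is negative and correctly classified. It satisfies all negative literals of $\theta$, so it omits some positive literal $a'$. Then $a'$ lies in both $R_{g,\chi}\setminus R_g$ and $R_{g',\chi'}\setminus R_{g'}$. This proves (3).

By (3), any two gadgets served by one pattern share a member. So a pattern serves at most $KD$ gadgets. The number of gadgets served by more than $\Delta$ patterns is therefore at most
$$\kappa mKD/\Delta=O(\lambda^{-1/h}E)\le E/100.$$

Call $\theta$ *narrow* if $|T(\theta,g)|\le w$ for some gadget $g$ that it serves. Choose one such set for each narrow pattern, and let $\Lambda$ be the union of the chosen sets. Then $|\Lambda|\le\ell$, so there are at most $\ell/\lambda\le n/(200K)$ heavy blocks. By Lemma 3(c), they meet at most $E/100$ clean gadgets.

Combining these counts with (2), we find a gadget $g\in\mathcal G$ that has no heavy member, is not explained by $\Lambda$, and is served by at most $\Delta$ patterns.

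**Step 5: Find an uncovered positive example.** Fix this gadget $g$. For every $\tau\in F^{-1}(d_g)$, each half contains a position $j$ with $(v_{g,j},\tau_j)\notin\Lambda$. Fix one such position in each half. Let $\chi(\tau)$ be one of the two, chosen uniformly and independently for each $\tau$.

Say that $\chi$ *defeats* $\theta$ if $\theta$ has a positive literal in a cell $C_g(j,\tau)$ with $\chi(\tau)\ne j$. Consider a pattern $\theta$ that serves $g$.

- If $\theta$ is narrow, then by (3) it has a positive literal in a cell $C_g(j,\tau)$ with $(v_{g,j},\tau_j)\in\Lambda$. So $\chi$ always defeats it.
- Otherwise $|T(\theta,g)|>w$. All attributes in one cell give the same pair, so the positive literals of $\theta$ meet at least $w+1$ cells. These cells have distinct values of $\tau$, because $\theta$ covers a colored example and such an example includes only one cell for each $\tau$. So $\chi$ fails to defeat $\theta$ with probability at most $2^{-(w+1)}\le1/(2\Delta)$.

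Hence some $\chi$ defeats every pattern that serves $g$. Keep its value on one witnessing $\tau$ for each such pattern, and set all its other values to 1. The resulting coloring still defeats these patterns, and it differs from 1 on at most $\Delta$ inputs.

So $R_{g,\chi}$ is an example of the design, and its label is positive. No pattern serving $g$ covers it, and by definition no other pattern does either. It is therefore misclassified, which contradicts $g\in\mathcal G$. This proves (c). ∎

**Proof (of Theorem 2).** Choose an integer $h>2/\varepsilon$, and take $\lambda_0$ and $C$ from Theorem 1. Let $\lambda$ be an efficiently computable integer between $\ln(1/\delta)/(2C)$ and $\ln(1/\delta)/C$. If $\delta_0$ is small enough, then
$$\lambda_0\le\lambda\le\ln m\qquad\text{and}\qquad \lambda^{1-2/h}\ge(\ln(1/\delta))^{1-\varepsilon}.$$
By Theorem 1(a), $\delta N\le m$ w.h.p.

Given a learner, consider the efficient test that runs it on a labeled design. The test accepts if the output has at most $\lambda^{1-2/h}m$ patterns and makes at most $m$ errors. By Theorem 1(c), it accepts $(X,y')$ with probability $o(1)$. By Theorem 1(b), it also accepts $(X,y)$ with probability $o(1)$. Hence the learner succeeds with probability $o(1)$. ∎

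**Proof (of Theorem 3).** Take the design of Theorem 2 with $\delta=1/m$ and with $\varepsilon/2$ in place of $\varepsilon$. Repeat each example $M$ times. Write $\pi$ for the prior, and put $\gamma=(\ln m)^{1-\varepsilon}$.

**Step 1: Bound the probability of the true set from below.** There are at most $(M+1)^{2m}$ sets of size at most $2m$. Under any distribution, those with probability below $M^{-3m}$ have total probability at most $(M+1)^{2m}M^{-3m}=o(1)$. Given $S$, the set $A$ follows the posterior, and $|A|\le2m$ w.h.p. This proves (a). The same argument gives $\pi(A)\ge M^{-3m}$ w.h.p.

**Step 2: Show that probable sets are consistent.** For one original example, consider the likelihood of its $M$ labels under the wrong value of the classifier, divided by their likelihood under the right value. The two label distributions differ, so the square root of this ratio has expectation at most $e^{-cM}$ for some $c=c(\rho_+,\rho_-)>0$. By Markov's inequality and a union bound, w.h.p. the ratio is at most $e^{-cM}$ for every original example.

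On these events, every $\hat A\subseteq[M]$ satisfies
$$\Pr(\hat A\mid S)\le\frac{\Pr(\hat A\mid S)}{\Pr(A\mid S)}\le M^{3m}\pi(\hat A).\tag{4}$$
The right side gains a further factor $e^{-cM}$ if $f_{\hat A}$ and $f_A$ differ on some example. In that case $\Pr(\hat A\mid S)<M^{-\gamma m}$, because $M\ge m^4$.

**Step 3: Show that probable sets are small.** Suppose $3\gamma m<|\hat A|\le M/2$. By permutation invariance, and since $\lceil3\gamma m\rceil\le M^{1/3}$,
$$\pi(\hat A)\le\binom M{\lceil3\gamma m\rceil}^{-1}\le M^{-2\gamma m}.$$
If instead $|\hat A|>M/2$, then $\pi(\hat A)\le\Pr(p>1/4)+e^{-M/8}$, where $p\sim\mathrm{Beta}(m,M-m)$. Since
$$\Pr(p>1/4)=\Pr\big(\mathrm{Bin}(M-1,1/4)<m\big)=e^{-\Omega(M)},$$
we again have $\pi(\hat A)\le M^{-2\gamma m}$. In both cases, (4) gives $\Pr(\hat A\mid S)<M^{-\gamma m}$ for large $m$.

**Step 4: Combine the bounds.** W.h.p., every set with posterior probability at least $M^{-\gamma m}$ agrees with all noise-free labels and has size at most $3\gamma m\le m(\ln m)^{1-\varepsilon/2}$. The data $S$ can be simulated efficiently from $(X,y)$. By Theorem 2, an efficient algorithm finds such a set with probability $o(1)$. This proves (b).

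Finally, by (a), the family $\{A':\Pr(A'\mid S)\ge M^{-3m}\}$ has expected posterior mass $1-o(1)$. By (b), an efficient algorithm outputs a member of this family with probability $o(1)$. This proves (c). ∎
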